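# A Short Convergence Proof for the Primal-dual Active Set Method with Strictly T-monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Li and Yang on the primal-dual active set method for a complementarity problem in $n$ unknowns with a strictly T-monotone operator. We assume that a solution and the iterates exist, which is the case if the operator is continuous and coercive. From any initial pair, the computed iterates increase, and at most $n$ of them differ from the solution. Thus the iterate $u^{n+1}$ is exact, and for the initial pair suggested by Li and Yang, so is $u^n$. The proof uses one immediate consequence of the definition and the pigeonhole principle. An example shows that both counts are sharp.

**Keywords:** complementarity problem; primal-dual active set method; T-monotone operator; finite termination

**Classification:** AMS(2000) 90C33; 49M37

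## 1 Introduction

Complementarity problems describe contact, economic equilibrium and many other situations governed by one-sided constraints [1]. A standard solver is the primal-dual active set method. Each iteration predicts which constraints are binding and solves the equations that correspond to this prediction. For linear problems with an M-matrix, Hintermüller, Ito and Kunisch [2] proved its monotone convergence. Bounds on the iteration number in terms of the dimension $n$ were given by Kanzow [3] and, for the equivalent policy iteration, in [4,5]; a short account for iterations that start at the obstacle is in [6]. The idea of enlarging an index set at most $n$ times goes back to Chandrasekaran [7] and Tamir [8].

Li and Yang [9, Theorem 4.1] treated nonlinear, strictly T-monotone operators. Their proof rests on three lemmas: off-diagonal monotonicity, a comparison principle, and uniqueness for the subproblems. As in [5,6], termination is obtained by showing that an inactive set must repeat and that a repetition yields the solution $u^*$. For an arbitrary start, this count alone gives $u^{n+2}=u^*$. To reach $u^{n+1}=u^*$, one must also exclude a chain of inactive sets running from the empty set to the full set. Reisinger and Witte [5, Corollary 2.3] do this by a separate argument in the linear case.

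In this paper, we count in a different way. Each iterate other than $u^*$ has a coordinate in which both the iterate and its multiplier lie strictly below their exact values, and no coordinate can serve two iterates. This gives the sharp bound at once, with no analysis of a repeated set and no exceptional chain. The three lemmas are replaced by a two-line observation, and continuity is not used. The derivation of monotonicity, feasibility and nested inactive sets from a comparison principle follows [2,9]. We have not seen the termination argument elsewhere, although discarding a choice for good by comparison with the unknown solution is familiar from Ye's analysis of policy iteration [10].

## 2 Preliminaries

Put $N=\{1,\dots,n\}$. Inequalities between vectors and the positive part $v^+=\max\{v,0\}$ are taken componentwise, and $(\cdot,\cdot)$ is the Euclidean inner product.

**Definition 2.1** An operator $f:\mathbf R^n\to\mathbf R^n$ is strictly T-monotone if

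$$\big(f(v)-f(w),\,(v-w)^+\big)>0\quad\text{whenever}\quad (v-w)^+\ne0. \tag{1}$$

Given such an operator and $\phi\in\mathbf R^n$, the complementarity problem asks for a vector $u^*$ with

$$u^*\ge\phi,\qquad f(u^*)\ge0,\qquad \big(u^*-\phi,\,f(u^*)\big)=0. \tag{2}$$

In particular, $u_i^*>\phi_i$ implies $f_i(u^*)=0$.

**Lemma 2.1** Let $f$ be strictly T-monotone. If $v\le w$ fails, then there is an index $i$ with

$$v_i>w_i\quad\text{and}\quad f_i(v)>f_i(w). \tag{3}$$

**Proof** By (1), the sum $\sum_i\big(f_i(v)-f_i(w)\big)(v_i-w_i)^+$ is positive. Hence one of its terms is positive, and the index of that term satisfies (3). $\square$

This is the comparison principle [9, Lemma 2.2] in contrapositive form, obtained by the usual test with the positive part. It is a one-sided version of the P-function property of Moré and Rheinboldt [11].

## 3 The primal-dual active set method

Fix $c>0$. The following is Algorithm 2 of [9]. We omit the optional stop, so that the iterates form an infinite sequence.

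**Algorithm 1** (the primal-dual active set method)

**Step 1** Choose any $u^0,\lambda^0\in\mathbf R^n$ and put $k=0$.

**Step 2** Form the sets

$$\mathcal A_k=\{i\in N:\lambda_i^k+c(\phi_i-u_i^k)>0\},\qquad \mathcal I_k=N\setminus\mathcal A_k .$$

**Step 3** Find $u^{k+1}$ and $\lambda^{k+1}$ with

$$\lambda^{k+1}=f(u^{k+1}),\qquad u^{k+1}=\phi\ \text{ on }\mathcal A_k,\qquad \lambda^{k+1}=0\ \text{ on }\mathcal I_k. \tag{4}$$

**Step 4** Increase $k$ by one and go to Step 2.

By (4), every pair with $k\ge1$ satisfies

$$\lambda^k=f(u^k),\qquad \lambda_i^k\,(\phi_i-u_i^k)=0\quad\text{for all } i\in N. \tag{5}$$

**Theorem 3.1** Let $f$ be strictly T-monotone, let $u^*$ solve (2), and let $\{(u^k,\lambda^k)\}$ be generated by Algorithm 1. Then

(i) $u^k\le u^{k+1}\le u^*$ for all $k\ge1$, and $u^k\ge\phi$ for all $k\ge2$;

(ii) $u^k=u^*$ for all $k\ge n+1$;

(iii) if the initial pair also satisfies (5), for instance if $u^0=\phi$ and $\lambda^0=f(\phi)$, then $u^k=u^*$ for all $k\ge n$.

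**Proof** (i) Let $k\ge1$. By (5), one of the two summands of $\lambda_i^k+c(\phi_i-u_i^k)$ vanishes. Therefore

$$u^k\le\phi,\ \ \lambda^k\ge0\ \text{ on }\mathcal A_k;\qquad u^k\ge\phi,\ \ \lambda^k\le0\ \text{ on }\mathcal I_k. \tag{6}$$

Let $w$ be either $u^{k+1}$ or $u^*$. Then $u^k\le\phi\le w$ on $\mathcal A_k$ and $f(u^k)\le0\le f(w)$ on $\mathcal I_k$. No index satisfies (3) with $v=u^k$, so $u^k\le w$.

Consequently $u^{k+1}\ge u^k\ge\phi$ on $\mathcal I_k$, while $u^{k+1}=\phi$ on $\mathcal A_k$. This proves (i). Since also $\lambda^{k+1}=0$ on $\mathcal I_k$, Step 2 gives $\mathcal I_k\subseteq\mathcal I_{k+1}$.

(ii) By (i), it suffices to show that $u^*\le u^k$ for some $k\in\{1,\dots,n+1\}$. Otherwise, Lemma 2.1 assigns to each of these $k$ an index $i\in N$ with

$$u_i^*>u_i^k\quad\text{and}\quad f_i(u^*)>\lambda_i^k. \tag{7}$$

Two steps $k<m$ receive the same index $i$. As $m\ge2$, we have $u_i^*>u_i^m\ge\phi_i$, so $f_i(u^*)=0$. Thus $\lambda_i^k<0$ and $\lambda_i^m<0$. By (6), the first inequality gives $i\in\mathcal I_k\subseteq\mathcal I_{m-1}$. Then (4) gives $\lambda_i^m=0$, a contradiction.

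(iii) The only property of $(u^1,\lambda^1)$ used above is (5). If $(u^0,\lambda^0)$ has this property, the same proof applies with the iteration numbers lowered by one. $\square$

**Remark 3.1** Theorem 3.1 contains [9, Theorem 4.1]. The bound of $n$ iterations stated there takes, in its proof, the form $u^{k_0+1}=u^*$ for some $k_0\le n$. This is (ii). For the initial pair suggested in [9, Remark 4.1], part (iii) shows that $n$ executions of Step 3 suffice. For arbitrary initial pairs, the stronger reading $u^n=u^*$ is false, as Section 4 shows.

The next two remarks are not needed for the theorem.

**Remark 3.2** Like [9, Theorem 4.1], Theorem 3.1 takes the iterates and $u^*$ as given. Both exist under the standing assumptions of [9], by which $f$ is also continuous and coercive. Here coercive means that $(f(v),v-v_0)/\|v\|\to\infty$ as $\|v\|\to\infty$, for some $v_0$.

Indeed, applying (1) to $(v,w)$ and to $(w,v)$ gives $(f(v)-f(w),v-w)\ge0$. With $w=2\phi-v_0$, it follows that

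$$2\big(f(v),v-\phi\big)\ge\big(f(v),v-v_0\big)+\big(f(w),v-w\big)>0$$

for large $\|v\|$. A continuous map $g:\mathbf R^p\to\mathbf R^p$ with $(g(x),x)\ge0$ on a sphere about the origin has a zero [12, Section 9.1]. If $\mathcal I_k\neq\emptyset$, we solve (4) by applying this to $g(x)=f_{\mathcal I_k}(\phi+\tilde x)$, where $\tilde x$ extends $x\in\mathbf R^{\mathcal I_k}$ by zero. If $\mathcal I_k=\emptyset$, we take $u^{k+1}=\phi$.

Finally, feasibility and the inclusions $\mathcal I_k\subseteq\mathcal I_{k+1}$ were proved without $u^*$. So $\mathcal I_k=\mathcal I_{k+1}$ for some $k\ge1$, and then $u^{k+1}$ solves (2) by (4)–(6).

**Remark 3.3** The proof of Theorem 3.1 uses only the conclusion of Lemma 2.1. That conclusion also holds for $f(u)=Mu-b$ with any nonsingular M-matrix $M$, that is, with $M_{ij}\le0$ for $i\ne j$ and $M^{-1}\ge0$. To see this, put $e=M^{-1}(1,\dots,1)^T>0$ and $d=v-w$, and let $t=\max_j d_j/e_j>0$ be attained at $i$. Then $d_i>0$ and

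$$(Md)_i=t+\sum_{j\ne i}M_{ij}(d_j-te_j)\ge t>0 .$$

Hence the same proof gives the bound $n+1$ of [5, Corollary 2.3].

## 4 Numerical example

We show that neither count in Theorem 3.1 can be lowered, for any $n\ge1$. Let $M=\operatorname{tridiag}(-1,2,-1)\in\mathbf R^{n\times n}$ and set

$$\phi=0,\qquad u_i^*=(n+1-i)^2,\qquad f(u)=M(u-u^*).$$

Then $u^*$ solves (2). The matrix $M$ is positive definite with nonpositive off-diagonal entries, so $(Md,d^+)\ge(Md^+,d^+)>0$ whenever $d^+\ne0$. Thus $f$ is strictly T-monotone, as well as smooth and coercive. Moreover, $f_i(0)=2$ for $2\le i\le n$.

First take $u^0=0$ and $\lambda^0=f(0)$. We claim that $u_i^k=0$ for all $i>k$. This holds for $k=0$. If it holds for $k$ and $i\ge k+2$, then $\lambda_i^k=f_i(0)=2$, because $M$ is tridiagonal. Hence $i\in\mathcal A_k$ and $u_i^{k+1}=0$, which proves the claim. In particular $u_n^{n-1}=0\ne u_n^*$, so (iii) is sharp.

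Next take $u^0=0$ and $\lambda^0=(1,\dots,1)^T$. Then $\mathcal A_0=N$ and $(u^1,\lambda^1)=(0,f(0))$. The previous sequence is reproduced one step later, so $u^n\ne u^*$ and (ii) is sharp. Table 1 lists this run for $n=3$. Each index is used in (7) exactly once.

Table 1: Exact iterates for $n=3$

| $k$ | $u^k$ | $\lambda^k$ | $\mathcal I_k$ | index in (7) |
|---|---|---|---|---|
| 1 | $(0,0,0)$ | $(-14,2,2)$ | $\{1\}$ | 1 |
| 2 | $(7,0,0)$ | $(0,-5,2)$ | $\{1,2\}$ | 2 |
| 3 | $(26/3,10/3,0)$ | $(0,0,-4/3)$ | $\{1,2,3\}$ | 3 |
| 4 | $(9,4,1)$ | $(0,0,0)$ | $\{1,2,3\}$ | none |
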